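# An Unbounded Price for Online Queries in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many statistical queries from a family $Q$ can be answered with differential privacy on a dataset of $n$ rows. Bun, Steinke and Ullman gave a family for which $2^{\Omega(\sqrt n)}$ queries can be answered offline, but only $O(n^2)$ online.

We show that this gap is unbounded. For every large $n$ and **every** $K$, there is a family of Boolean queries for which $K$ queries can be answered offline, but only $O(n^2)$ online. Under pure differential privacy, the same family admits $2^{\Omega(n)}$ offline queries, which is optimal for such a separation. We also give a single family of $[0,1]$-valued queries for which $\tilde O(\log^* K)$ rows suffice for any $K$ offline queries, while $n$ rows support only $O(n^2)$ online queries.

## 1 Introduction

Differential privacy [DMNS06] limits how many statistics of a sensitive dataset can be released accurately. The limit depends on the family $Q$ from which the queries are drawn, and also on how they arrive:

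- *Offline:* the algorithm sees all the queries before it answers any.
- *Online:* the queries are fixed in advance, but each must be answered before the next is revealed.

For any family, independent Gaussian noise answers $\Omega(n^2/\log^2 n)$ online queries to constant accuracy when $\delta=1/\mathrm{poly}(n)$. Bun, Steinke and Ullman [BSU17, Theorem 1.1] showed that this is essentially the best possible for their *prefix queries*, although $2^{\Omega(\sqrt n)}$ prefix queries can be answered offline. They remark that allowing $\delta>0$ increases the offline bound.

Cohen, Lyu, Nelson, Sarlós and Stemmer later obtained an incomparable separation. Answering $K$ threshold queries takes $\tilde O(\log^*K)$ rows offline [CLNSS23] and $\Omega(\log K)$ rows online [CLNSS24]. Thresholds are thus very easy offline, but exponentially many of them can still be answered online [BSU17].

In the other direction, Nikolov, Tang and Ullman [NTU26] showed that online algorithms match offline factorization mechanisms up to factors polylogarithmic in the universe size and the number of queries. A separate question, which we do not address, is the additional cost of adaptively chosen queries or inputs [BSU17, BGW26].

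These results leave open whether a family that is easy enough offline must admit a nontrivial online algorithm. We show that it need not.

### 1.1 Our Results

Call an algorithm *accurate* if, with probability at least $99/100$, all its answers are within $1/100$ of the truth. Our first result replaces the bound $2^{\Omega(\sqrt n)}$ of [BSU17] by an arbitrary function of $n$.

**Theorem 1.1.** *For every $\varepsilon\in(0,1]$ there are constants $c,C,n_0>0$ such that the following holds. For every $n\ge n_0$ and every $K\in\mathbb N$, there is a family $Q$ of Boolean statistical queries on a finite universe such that, on datasets of $n$ rows,*

1. *some $(\varepsilon,2^{-cn})$-differentially private algorithm is accurate for $K$ offline queries from $Q$, and*
2. *some $(\varepsilon,0)$-differentially private algorithm is accurate for $2^{cn}$ offline queries from $Q$, but*
3. *no $(1,\frac1{2n})$-differentially private algorithm is accurate for $Cn^2$ online queries from $Q$.*

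Item 3 is optimal up to logarithmic factors. Item 2 is optimal up to the constant $c$, since a Boolean family that admits $4^n$ offline queries with pure privacy admits superpolynomially many online queries (Proposition 4.7).

The family in Theorem 1.1 depends on $n$, as does the family in the formal results of [BSU17], and it also depends on $K$. Moreover, the theorem compares the two models only at the same dataset size. If queries may take values in $[0,1]$, one family works for all parameters, and the offline algorithm needs far fewer rows.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, and let $\log^*K$ be the least $h$ with $\mathrm{tow}(h)\ge K$.

**Theorem 1.2.** *There are a constant $C$ and a family $Q$ of $[0,1]$-valued statistical queries on a countable universe such that*

1. *for all $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $K\ge2$, some $(\varepsilon,\delta)$-differentially private algorithm is accurate for $K$ offline queries from $Q$ whenever*
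$$n\ge C_\varepsilon\,\log^*K\cdot\log^2\!\Big(\frac{\log^*K}{\delta}\Big),$$
*where $C_\varepsilon$ depends only on $\varepsilon$, but*
2. *for all sufficiently large $n$, no $(1,\frac1{2n})$-differentially private algorithm on $n$ rows is accurate for $Cn^2$ online queries from $Q$.*

The table compares the number of queries that can be answered on $n$ rows.

| | Query values | Offline $\delta$ | Offline | Online |
|---|---|---|---|---|
| [BSU17] | Boolean | $0$ | $2^{\Omega(\sqrt n)}$ | $O(n^2)$ |
| [CLNSS23, CLNSS24] | Boolean | $1/\mathrm{poly}(n)$ | $\mathrm{tow}(\tilde\Omega(n))$ | $2^{\Theta(n)}$ |
| Theorem 1.1 | Boolean | $0$ | $2^{\Omega(n)}$ | $O(n^2)$ |
| Theorem 1.1 | Boolean | $2^{-\Omega(n)}$ | any prescribed $K$ | $O(n^2)$ |
| Theorem 1.2 | $[0,1]$ | $1/\mathrm{poly}(n)$ | $\mathrm{tow}(\tilde\Omega(n))$ | $O(n^2)$ |

Our results are information-theoretic, and the universes and constants are very large.

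### 1.2 Techniques

**Separating Offline and Online Boolean Queries.** We keep the central idea of [BSU17]. The $j$th online query asks for the mean of a fresh column of the dataset, and to do so it must name the part of each row that precedes that column. A fingerprinting argument [Tar03, BUV14] then gives the online lower bound.

We change the sets of partial rows that a query may name. They become cliques in a finite graph in which every small set of vertices induces a chordal subgraph. Otto's highly acyclic groups [Ott12] give such graphs with enough symmetry to resample any single entry of the dataset, which is all that fingerprinting needs.

An offline algorithm only has to consider the chordal subgraph spanned by its $K$ queries. Using an elimination ordering of this subgraph, each row nominates a few cliques. If some queried clique contains many rows, so does some frequently nominated clique. Selecting one therefore has a privacy cost independent of $K$.

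**A Single Family.** The Boolean algorithm still pays for a histogram on the selected clique. To avoid this, we use queries that vary slowly along edges, so that a whole neighborhood can be summarized by two numbers. The dominant cost is then finding the right column, which is an interior point problem.

## 2 Preliminaries

### 2.1 Datasets, Queries and Models

A dataset is a tuple $x\in X^n$, and two datasets are adjacent if they differ in one row. An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for all adjacent $x,x'$ and all events $E$. For datasets differing in $s$ rows, *group privacy* gives the same inequality with parameters $(s\varepsilon,se^{s\varepsilon}\delta)$.

A statistical query is a function $q:X\to[0,1]$, with $q(x)=\frac1n\sum_iq(x_i)$. It is Boolean if its values on $X$ lie in $\{0,1\}$. In both models, privacy of the answers is required for every fixed query sequence, and accuracy is required for every dataset and every fixed query sequence.

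### 2.2 Private Selection

We use basic composition, the Laplace mechanism, and two other standard $(\varepsilon,0)$-private algorithms [DR14]. Let $f_1,\dots,f_K$ have sensitivity $1$. For some $\lambda=O(\log(2K/\beta)/\varepsilon)$, each of the following guarantees holds with probability $1-\beta$.

- The *exponential mechanism* returns an index whose value is within $\lambda$ of the maximum.
- *AboveThreshold* with threshold $\theta$ scans the functions in order, and either stops at one or passes them all. A function at which it stops has value at least $\theta-\lambda$. Every function it passes has value at most $\theta+\lambda$.

**Theorem 2.1** (Interior point [CLNSS23]). *On an ordered domain of size $D$, there is an $(\varepsilon,\delta)$-private algorithm that, with probability $1-\beta$, outputs a point between the minimum and maximum of its input. It needs $O\big(\varepsilon^{-1}\log^*D\cdot\log^2(\log^*D/(\beta\delta))\big)$ input points.*

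We shuffle the input to this algorithm, so that it depends only on a multiset. The next lemma is a variant of the choosing mechanism of [BNS13].

**Lemma 2.2.** *Let $\varepsilon,\delta\in(0,1]$. Suppose the scores $f(x,z)\ge0$ have sensitivity $1$, and for each $x$ at most $B$ candidates $z$ have positive score. Give an extra symbol $\bot$ score $0$. Some $(\varepsilon,\delta)$-private algorithm returns, with probability $1-\beta$, an output whose score is within $\lambda=\frac3\varepsilon\ln\frac{4B}{\beta\varepsilon\delta}$ of the maximum.*

*Proof.* Give weight $e^{\varepsilon f(x,z)/3}$ to each candidate of positive score and weight $W=3B/(\varepsilon\delta)$ to $\bot$. Sample proportionally to weight.

Between adjacent datasets, the total weight changes by a factor of at most $e^{\varepsilon/3}(1+B/W)\le e^{2\varepsilon/3}$. So the probability of an output possible on both datasets changes by a factor of at most $e^\varepsilon$. Outputs possible on only one dataset have score at most $1$ there, and hence total probability at most $Be^{\varepsilon/3}/W\le\delta$. Finally, outputs more than $\lambda$ below the maximum have total probability at most $(B+W)e^{-\varepsilon\lambda/3}\le\beta$. ∎

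### 2.3 Chordal Graphs and Acyclic Groups

A graph is *chordal* if it has no induced cycle of length at least $4$.

**Fact 2.3** ([FG65, GRE84]). *Let $H$ be a finite chordal graph.*

*(a) Its vertices can be ordered so that each vertex and its earlier neighbors form a clique.*

*(b) For any nonnegative vertex weights, there is a clique whose removal leaves only components with at most half the total weight.*

Let $G$ be a group generated by a set $E$ of distinct nontrivial involutions, and write $G[A]$ for the subgroup generated by $A\subseteq E$. A *coset cycle* of length $r\ge2$ is a sequence $(g_t,A_t)_{t\in\mathbb Z_r}$ such that, for all $t$,
$$g_{t+1}\in g_tG[A_t]\qquad\text{and}\qquad g_tG[A_{t-1}\cap A_t]\ \cap\ g_{t+1}G[A_t\cap A_{t+1}]=\emptyset .$$

**Theorem 2.4** (Otto [Ott12]; see also [CO21, Lemma 3.3]). *For every such finite group $G$ and every $N$, there is a finite group $\hat G$, generated by involutions indexed by $E$, that has no coset cycle of length at most $N$ and has a generator-preserving homomorphism onto $G$.*

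## 3 Locally Chordal Lifts

Both separations use the same construction. For $m\ge2$ and $R\ge1$, define the set of *columns*
$$\mathcal C=\{c\in\{0,\dots,R\}^m:\ \max_ic_i-\min_ic_i\le1\}.$$
For $i\in[m]$ and $\tau\in\{0,\dots,R-1\}$, define a permutation $\phi_{i,\tau}$ of $\mathcal C$. If $c\in\{\tau,\tau+1\}^m$, it switches $c_i$ between $\tau$ and $\tau+1$. Otherwise it fixes $c$.

These are distinct nontrivial involutions. They generate a transitive group, because any column can be reduced to $0$ by repeatedly lowering a largest entry.

**Definition 3.1.** An *$(m,k,R,N)$-lift* consists of the following data.

- Finite graphs $H_0,\dots,H_k$ with surjective graph homomorphisms $H_j\to H_{j-1}$. The universe is $X=V(H_k)$, and $u|_j$ denotes the image of $u\in X$ in $H_j$.
- Labels $\mathrm{val}_j:V(H_j)\to\{0,\dots,R\}$ for $j\in[k]$. We write $\mathrm{val}_j(u)$ for $\mathrm{val}_j(u|_j)$.
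- A finite set $G$ and a dataset $x(g)\in X^m$ for each $g\in G$. Its $j$th column is $c^j(g)=(\mathrm{val}_j(x_i(g)))_{i\in[m]}$.

We require four properties.

- **(L1)** In each $H_j$, cliques have at most $m$ vertices, any set of at most $N$ vertices induces a chordal graph, and the labels of adjacent vertices differ by at most $1$.
- **(L2)** Each set $S_j(g)=\{x_i(g)|_j:i\in[m]\}$ is a clique of $H_j$.
- **(L3)** The map $g\mapsto(c^1(g),\dots,c^k(g))$ is onto $\mathcal C^k$, with fibers of equal size.
- **(L4)** For all $i,j,\tau$, there is an involution of $G$ that applies $\phi_{i,\tau}$ to column $j$. It preserves all other columns, all rows other than row $i$, and the tuple $x(g)|_{j-1}$.

**Lemma 3.2.** *An $(m,k,R,N)$-lift exists for all $m\ge2$ and $k,R,N\ge1$.*

*Proof.* We build groups $G_j$ with generators indexed by $E_j=[m]\times[j]\times\{0,\dots,R-1\}$. Let $G_0$ be trivial. Given $G_{j-1}$, consider the subgroup of $G_{j-1}\times\mathrm{Sym}(\mathcal C)$ generated by the elements $(e,\mathrm{id})$ for $e\in E_{j-1}$ and the elements $(1,\phi_{i,\tau})$, which we index by $(i,j,\tau)$. Apply Theorem 2.4 to this subgroup to obtain $G_j$.

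The first coordinate gives a homomorphism $G_j\to G_{j-1}$ that kills the new generators. The second gives a right action of $G_j$ on $\mathcal C$ in which the old generators act trivially.

Let $G_j^{(i)}$ be generated by the generators whose first index is not $i$. The vertices of $H_j$ are the pairs $(i,gG_j^{(i)})$. Distinct vertices are adjacent when their cosets intersect. The map $G_j\to G_{j-1}$ induces the required graph homomorphism.

Set $\mathrm{val}_j(i,gG_j^{(i)})=(0\cdot g)_i$, where $0$ is the zero column. This is well defined because $G_j^{(i)}$ never changes entry $i$. Finally, let $G=G_k$ and $x_i(g)=(i,gG_k^{(i)})$.

Property (L2) is immediate. The map in (L3) is an orbit map of the transitive action of $G_k$ on $\mathcal C^k$. The involution in (L4) is right multiplication by the generator $(i,j,\tau)$.

For (L1), adjacent vertices have different indices $i$, and their labels are entries of a common column. It remains to exclude induced cycles of length $r$ with $4\le r\le N$, which we do as in [Ott12]. Suppose such a cycle has cosets $v_t$ of $G_j[A_t]$, for $t\in\mathbb Z_r$. Choose $g_t\in v_{t-1}\cap v_t$. Then $g_{t+1}\in g_tG_j[A_t]$, and
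$$g_tG_j[A_{t-1}\cap A_t]\subseteq v_{t-1},\qquad g_{t+1}G_j[A_t\cap A_{t+1}]\subseteq v_{t+1}.$$
The cosets $v_{t-1}$ and $v_{t+1}$ are disjoint because the cycle is induced. This gives a coset cycle of length $r$, a contradiction. ∎

## 4 An Unbounded Separation for Boolean Queries

**Definition 4.1.** Fix a lift with $R=1$. For a level $0\le j<k$ and a clique $S$ of $H_j$, the *clique query* $q_{j,S}$ is
$$q_{j,S}(u)=\mathbf 1[u|_j\in S]\cdot\mathrm{val}_{j+1}(u).$$

### 4.1 Answering Offline Clique Queries

**Theorem 4.2.** *For every $\varepsilon\in(0,1]$ there is a constant $C_1$ such that, in any $(m,k,1,N)$-lift, $K$ offline clique queries can be answered accurately*

*(a) with $(\varepsilon,\delta)$-privacy, if $N\ge Km$ and $n\ge C_1(m+\log(nk/\delta))$;*

*(b) with $(\varepsilon,0)$-privacy, if $n\ge C_1(m+\log(kK))$.*

The following conventions apply here and in Section 5. Put $\gamma=1/400$. Our algorithms make a constant number of calls to private subroutines, and we divide the privacy budget equally among these calls. "With high probability" means with probability $1-\beta$, for a constant $\beta$ small enough to allow a union bound over all steps. If a selection returns $\bot$, the algorithm gives arbitrary answers.

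Rows are *active* until removed. Whether a row is active depends only on its own value and on earlier private outputs. So once those outputs are fixed, changing one row does not affect the status of any other.

*Proof of Theorem 4.2.* Run the following for at most $4/\gamma+1$ rounds, indexed by $t$.

1. Let $F_j$ be the maximum, over queried cliques $S$ at level $j$, of the number of active rows $u$ with $u|_j\in S$. Set $F_j=0$ if there is no such clique. Run AboveThreshold on $F_{k-1},\dots,F_0$ with threshold $2\gamma n$, obtaining a level $j_t$. If it passes every level, set $j_t=-1$ and stop.
2. Privately select a clique $S_t$ of $H_{j_t}$ that contains the images of at least $\gamma n/4$ active rows, as described below.
3. Use the Laplace mechanism to release the histogram, on $S_t\times\{0,1\}$, of the pairs $(u|_{j_t},\mathrm{val}_{j_t+1}(u))$ over active rows with $u|_{j_t}\in S_t$. Remove these rows.

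With high probability, Step 1 ensures that $F_j\le3\gamma n$ for all $j>j_t$, and that $F_{j_t}\ge\gamma n$ if $j_t\ge0$.

*Selection.* For (b), apply the exponential mechanism to the queried cliques at level $j_t$.

For (a), these cliques span at most $Km\le N$ vertices, which induce a chordal graph $H'$. Order $H'$ as in Fact 2.3(a), and let $\Gamma(v)$ be the clique formed by $v$ and its earlier neighbors. Counting only active rows whose image lies in $H'$, set
$$f(x,v)=\min\big\{\#\{i:x_i|_{j_t}\in\Gamma(v)\},\ \#\{i:v\in\Gamma(x_i|_{j_t})\}\big\}.$$
This score has sensitivity $1$. Because of its second term, at most $nm$ vertices have positive score.

Take a queried clique containing the images of at least $\gamma n$ active rows, and let $v$ be a median of those images in the ordering. Rows at or before $v$ count toward the first term, and rows at or after $v$ count toward the second. Hence $f(x,v)\ge\gamma n/2$. With high probability, Lemma 2.2 returns a vertex $v'$ of score at least $\gamma n/4$. We take $S_t=\Gamma(v')$.

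*Answers.* Each completed round removes at least $\gamma n/4$ rows, so the algorithm reaches a round with $j_t=-1$. For a query $q_{j,S}$, let $t^*$ be the first round with $j_{t^*}<j$. Every earlier round has $j_t\ge j$, so $q_{j,S}$ is constant on each of its histogram cells. Sum the noisy counts of those cells on which the query equals $1$, and divide by $n$.

Rows still active at the start of round $t^*$ contribute at most $3\gamma$ to the true answer. There are $O(m)$ cells in all, so the expected total absolute noise is $O(m/\varepsilon)$. By Markov's inequality, it is at most $\gamma n$ with high probability. All answers then have error at most $4\gamma=1/100$. Privacy follows by composition. ∎

### 4.2 A Lower Bound for Online Clique Queries

We prove a lower bound for general $R$, which we reuse in Section 5. Write $\bar c$ for the mean of a column $c$.

**Theorem 4.3.** *Fix $R\ge1$ and $\varepsilon',\Delta>0$, with $R=1$ or $\Delta\le1/2$. There are integers $C_0,m_0$ such that the following holds in every $(m,k,R,N)$-lift with $m\ge m_0$ and $k=C_0m^2$.*

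*Let $M$ be an online algorithm on $m$ rows that, at step $j$, receives a clique of $H_{j-1}$ and outputs a number $a^j$. Suppose that for every $g$, on dataset $x(g)$ and cliques $S_0(g),\dots,S_{k-1}(g)$,*
$$\Pr\big[\,|a^j-\bar c^j(g)/R|\le1/20\text{ for all }j\,\big]\ge0.99 .$$
*Then $M$ is not $(\varepsilon',\Delta/m)$-differentially private.*

For Theorem 1.1 we will duplicate rows, which makes $\Delta$ a large constant. Tracing one row is then no contradiction, so we trace several rows in successive phases.

We use the distribution and scores of Tardos [Tar03] on each unit interval of $[0,R]$. Let $\kappa(p)=\sqrt{\{p\}(1-\{p\})}$, where $\{p\}$ is the fractional part of $p$. Draw $p\in[0,R]$ with density $1/(\pi R\kappa(p))$. Then draw $c\in\mathcal C$ with independent entries in $\{\lfloor p\rfloor,\lfloor p\rfloor+1\}$, each of mean $p$. Given $p$, the scores $y_i=(c_i-p)/\kappa(p)$ are independent, with mean $0$ and variance $1$.

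For $T\subseteq[m]$, where $T=\emptyset$ unless $R=1$, define
$$\omega_T=\mathbf 1[p\le3R/4]\prod_{i\in T}\frac{\mathbf 1[c_i=0]}{1-p},\qquad Y_T=\omega_T\sum_{i\notin T}y_i,\qquad D_T(c)=\mathbb E[Y_T\mid c].$$
Note that $0\le\omega_T\le4^{|T|}$. Let $D_T^+(c)=D_T(c)\cdot\mathbf 1[\bar c\ge0.6R]$. The next lemma is proved in Appendix A.

**Lemma 4.4** (Fingerprinting Lemma). *Fix $R$ and $t$, with $R=1$ or $t=1$. For all large $m$ and all $T$ with $|T|<t$, we have $D_T(c)\ge0$ whenever $c\ne0$, and $\mathbb E[D_T^+(c)]\ge1/(2\pi R)$.*

*Proof of Theorem 4.3.* Suppose that $M$ is $(\varepsilon',\Delta/m)$-private. Set
$$t=\lceil2\Delta\rceil,\qquad\mu=\frac1{8\pi R},\qquad\theta=\frac{\mu}{20t\Delta},\qquad\ell=\big\lceil(20te^{\varepsilon'}4^t/\mu)^2\big\rceil m^2,\qquad k=t\ell .$$
Asymptotic notation refers to $m\to\infty$ and is uniform over lifts.

Draw $k$ independent pairs $(p^j,c^j)$ as above, and choose $g$ uniformly among the elements with these columns. Run $M$ on $x(g)$ and the cliques $S_0(g),\dots,S_{k-1}(g)$. Let $b^j=\mathbf 1[a^j>1/2]$. A superscript $j$ on $y_i$, $\omega_T$ or $Y_T$ refers to the pair $(p^j,c^j)$.

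Divide the steps into $t$ consecutive phases $I_1,\dots,I_t$ of length $\ell$. Starting from $T_1=\emptyset$, define
$$Z_{h,i}=\mathbf 1[i\notin T_h]\sum_{j\in I_h}b^j\,\omega^j_{T_h}\,y_i^j .$$
If some $i$ has $Z_{h,i}>\theta\ell$, add the least such $i$ to $T_h$ to form $T_{h+1}$. Otherwise let $T_{h+1}=T_h$. Thus $|T_h|<t$ for $h\le t$.

**Claim 4.5.** *With probability at least $0.99-o(1)$, every phase $h$ has $\sum_iZ_{h,i}\ge\mu\ell$.*

*Proof of Claim 4.5.* First,
$$\mathbb E\Big[\max_{|T|<t}Y_T^2\Big]\le16^t\,\mathbb E\Big[2\Big(\sum_iy_i\Big)^2+2t\sum_iy_i^2\Big]=O(m).\tag{1}$$

We have $\sum_iZ_{h,i}=\sum_{j\in I_h}b^jY^j_{T_h}$. Condition on $g$, the coins of $M$, and the values $p^j$ from earlier phases. This fixes $T_h$ and every $b^j$. The $p^j$ with $j\in I_h$ remain independent, each distributed according to its conditional law given $c^j$.

The conditional mean of the sum is therefore $\sum_{j\in I_h}b^jD_{T_h}(c^j)$. By (1), its expected conditional variance is $O(m\ell)=o(\ell^2)$. So with probability $1-o(1)$, the sum is within $\mu\ell$ of its conditional mean.

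If all answers have error at most $1/20$, then $b^j=0$ when $c^j=0$, and $b^j=1$ when $\bar c^j\ge0.6R$. By Lemma 4.4, the conditional mean is then at least $\sum_{j\in I_h}D^+_{T_h}(c^j)$.

A sum of independent nonnegative variables $W_j$ falls $z$ below its mean with probability at most $\exp(-z^2/(2\sum_j\mathbb E W_j^2))$ [Mau03]. For fixed $T$, the variables $D_T^+(c^j)$ have mean at least $4\mu$ and, by (1), second moment $O(m)$. Hence their sum over $I_h$ is below $2\mu\ell$ with probability $e^{-\Omega(\ell/m)}=e^{-\Omega(m)}$. A union bound over the phases and the at most $(m+1)^t$ sets $T$ proves the claim. ∎

Let $\mathbb E_i$ and $\Pr_i$ refer to the experiment in which row $i$ of the input to $M$ is replaced by a fixed element of $X$. The cliques and scores are still computed from $g$ and $p^1,\dots,p^k$.

**Claim 4.6.** *For all $h$ and $i$, $\ \mathbb E_i[Z_{h,i}^2]\le16^t\ell$.*

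*Proof of Claim 4.6.* Let $\mathcal F_j$ be generated by $p^1,\dots,p^k$, the coins of $M$, all rows of $x(g)$ other than row $i$, and $x(g)|_{j-1}$. In the modified experiment, $\mathcal F_j$ determines $a^1,\dots,a^j$, all earlier columns, and all entries of $c^j$ except $c^j_i$. For $j\in I_h$, it therefore determines $T_h$, the coefficient of $y_i^j$ in $Z_{h,i}$, and all earlier terms of $Z_{h,i}$.

By (L3), the probability of $g$ given $p^1,\dots,p^k$ is proportional to the probability of its columns. The involution in (L4) with $\tau=\lfloor p^j\rfloor$ pairs up the possible values of $g$. It preserves the information in $\mathcal F_j$, switches $c_i^j$, and changes no other entry of any column. So given $\mathcal F_j$, the entry $c_i^j$ still has mean $p^j$, and $y_i^j$ has mean $0$ and variance $1$.

The $\ell$ terms of $Z_{h,i}$ are thus orthogonal, and each has second moment at most $16^t$. ∎

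Apply privacy for each fixed $g$ and $p^1,\dots,p^k$, and then average. For every $z$, this gives
$$\Pr[|Z_{h,i}|>z]\le e^{\varepsilon'}{\Pr}_i[|Z_{h,i}|>z]+\Delta/m .$$
Integrating over $z\in[0,\theta\ell]$ and using Claim 4.6,
$$\mathbb E\sum_{h,i}\min\{|Z_{h,i}|,\theta\ell\}\le t\big(e^{\varepsilon'}4^tm\sqrt\ell+\Delta\theta\ell\big)\le\frac{\mu\ell}{10}.$$
So the sum of truncated scores is less than $\mu\ell$ with probability at least $0.9$. If the event in Claim 4.5 also holds, every phase has some $Z_{h,i}>\theta\ell$ and adds a new row to the traced set. Hence $\mathbb E|T_{t+1}|\ge(0.89-o(1))t$.

On the other hand, privacy and Claim 4.6 give
$$\Pr[i\in T_{t+1}]\le e^{\varepsilon'}\frac{t\,16^t}{\theta^2\ell}+\frac\Delta m .$$
Summing over $i$ gives $\mathbb E|T_{t+1}|\le\Delta+o(1)\le t/2+o(1)$. This is a contradiction for large $m$. ∎

*Proof of Theorem 1.1.* Let $s=\lceil2C_1\rceil$ and $m=\lfloor n/s\rfloor$. Take $C_0$ from Theorem 4.3 with $R=1$, $\varepsilon'=s$ and $\Delta=e^s$. Let $Q$ be the clique queries of an $(m,C_0m^2,1,Km)$-lift. For large $n$, Theorem 4.2 gives items 1 and 2 with $c=1/(4C_1)$.

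For item 3, take $C=C_0$ and suppose such an online algorithm exists. Given $m$ rows, repeat each $s$ times, pad with fewer than $s$ fixed rows, and run the algorithm. By group privacy, the result is $(s,e^s/m)$-private as a function of the $m$ rows.

By (L2), $q_{j-1,S_{j-1}(g)}(x(g))=\bar c^j(g)$. With probability $0.99$, all these means are therefore estimated to within $1/100+s/n\le1/20$. This contradicts Theorem 4.3. None of the constants depends on $K$. ∎

### 4.3 Optimality for Pure Differential Privacy

**Proposition 4.7.** *Let $Q$ be a Boolean family and let $n$ be large. If some $(1,0)$-private algorithm on $n$ rows is accurate for $4^n$ offline queries from $Q$, then some $(1,\frac1{2n})$-private algorithm on $n$ rows is accurate for $k=\lfloor2^{n^{1/6}}\rfloor$ online queries from $Q$.*

*Proof.* View each $u\in X$ as the function $q\mapsto q(u)$. Suppose this class has Littlestone dimension at least $2n$. That is, there is a complete binary decision tree of depth $2n$, labeled by queries, in which every leaf is reached by some $u$. Ask all its queries offline. The $4^n$ datasets consisting of $n$ copies of such a $u$ have disjoint sets of accurate answers. Group privacy gives $0.99\cdot4^ne^{-n}\le1$, which is false.

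So the dimension is below $2n$. By [BPS09], there is then a set $U$ of at most $(k+1)^{2n}$ deterministic online predictors with the following property. For every sequence $q_1,\dots,q_k$ and every $u$, some predictor outputs $q_1(u),\dots,q_k(u)$ when shown only the queries.

Run private multiplicative weights [HR10] over the universe $U$. For a fixed query sequence, replacing each row by a matching predictor preserves adjacency and all true answers. The algorithm accesses its data only through the true answers, so it never needs to compute this replacement. It is private and accurate given $O(\sqrt{\log|U|}\,\log^2k\,\log^2(1/\delta))$ rows, which here is $o(n)$. ∎

## 5 A Separation for a Single Family of Queries

Set $L=400$, $\rho_\ell=121^\ell$ and $R=400\rho_L$. Take $C_0$ from Theorem 4.3 with this $R$, $\varepsilon'=1$ and $\Delta=1/2$. For each $m\ge2$, fix an $(m,k_m,R,N_m)$-lift, where
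$$k_m=C_0m^2,\qquad N_m=(2R+1)\,\mathrm{tow}(m^8)^2 .$$
Let $X$ be the disjoint union of their universes. In the $m$th lift, for $j>k_m$, put $H_j=H_{k_m}$, $u|_j=u$ and $\mathrm{val}_j=0$.

Let $d_j(u,v)$ be the distance between $u|_j$ and $v|_j$ in $H_j$, taken to be infinite between different lifts. Then
$$|\mathrm{val}_j(u)-\mathrm{val}_j(v)|\le d_j(u,v)\qquad\text{and}\qquad d_j(u,v)\le d_{j+1}(u,v).\tag{2}$$
We identify each vertex of $H_j$ with one fixed preimage in $X$.

**Definition 5.1.** Let $0\le j<k_m$, and let $a$ be a vertex of $H_j$ in the $m$th lift. The *ball query* with level $j$ and center $a$ is
$$q_{j,a}=\frac1L\sum_{\ell=0}^{L-1}P_{j,a}^{\rho_\ell},\qquad\text{where}\qquad P_{j,a}^{\rho}(u)=\mathbf 1[d_j(u,a)\le\rho]\cdot\frac{\mathrm{val}_{j+1}(u)}R .$$
Let $Q$ be the family of all ball queries.

### 5.1 Answering Offline Ball Queries

We first show that rows near a queried center can agree on a nearby vertex. This uses a standard layering argument for chordal graphs (cf. [BCD99]).

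**Lemma 5.2.** *For every integer $r\ge1$, the vertices of a finite chordal graph can be partitioned into clusters so that any two vertices of a cluster are at distance at most $8r+1$, and each ball of radius $r$ meets at most two clusters.*

*Proof.* We may assume the graph is connected. Fix a root, and let band $t$ consist of the vertices whose depth lies in $[2rt,2r(t+1))$. Bands $0$ and $1$ are each a cluster. For $t\ge2$, split band $t$ according to the components of the subgraph induced by depths at least $D=2r(t-1)$.

A ball of radius $r$ meets at most two bands. Two of its vertices in band $t$ are joined by a path of length at most $2r$, which stays at depth at least $2rt-r$. So they lie in the same cluster.

The distance bound is clear for bands $0$ and $1$. Consider any other cluster, and let $Z$ be its component. Each vertex of the cluster is within distance $4r$ of a neighbor of $Z$ at depth $D-1$. It suffices to show that any two such neighbors $y\ne y'$ are adjacent.

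Suppose they are not. Take a shortest $y$–$y'$ path with interior in $Z$, and a shortest one with interior at depths less than $D-1$. Together they form an induced cycle of length at least $4$, a contradiction. ∎

**Lemma 5.3** (Voting Lemma). *Let $A\subseteq X$ have size at most $K$, where $K\ge2$. Fix a level $j$ and an integer $1\le r\le R$, and put*
$$\eta=\frac1{256(2R+1)\sqrt{\log^*K}} .$$
*There is a map $\psi$ from $X^2$ to subsets of $X$ of size at most $2r+1$ with the following property. For every $a\in A$ and every distribution $\nu$ on $\{u:d_j(u,a)\le r\}$, some $b$ satisfies*
$$d_j(a,b)\le19r\qquad\text{and}\qquad\Pr_{(u,v)\sim\nu\times\nu}[b\in\psi(u,v)]\ge\eta .$$

*Proof.* We work in the graph $H_j$ of the $m$th lift, separately for each $m$. Wherever $\psi$ is not specified, it is empty.

*Case 1: $K\le\mathrm{tow}(m^8)$.* Take the images of the points of $A$ in this lift. Add a shortest path between each pair at distance at most $2r$. This gives at most $(2R+1)K^2\le N_m$ vertices, so they induce a chordal graph. Partition it using Lemma 5.2 with radius $2r$, and choose a representative in each cluster.

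For each $u$ within distance $r$ of $A$, fix a point $a(u)\in A$ within distance $r$ of $u$. Let $\psi(u,v)$ consist of the representative of the cluster of $a(u)$.

For $u$ in the support of $\nu$, the point $a(u)$ is within distance $2r$ of $a$ in the chordal subgraph. So at most two representatives occur, and one of them has probability at least $1/2$. Its distance from $a$ is at most $2r+16r+1\le19r$.

*Case 2: $K>\mathrm{tow}(m^8)$.* When $d_j(u,v)\le2r$, let $\psi(u,v)$ be the vertex set of a fixed shortest path from $u|_j$ to $v|_j$.

Draw $w_1,\dots,w_t$ independently from $\nu$, where $t=4m$. The paths $\psi(w_i,w_{i'})$ with $i<i'$ span at most $t^2(2R+1)\le N_m$ vertices, which induce a chordal graph. Apply Fact 2.3(b), weighting each vertex by the number of samples that map to it.

At most $t(t/2-1)/2$ pairs of samples lie in a common component after the clique is removed. So at least $t^2/4$ of the paths meet the clique, and some vertex lies on at least $t^2/(4m)=t$ of them. A pairwise intersecting family of two-element subsets of $[t]$ is a star or a triangle, and so has at most $t-1$ members. Hence there are always two disjoint index pairs whose paths intersect.

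Paths with disjoint index pairs are independent. Write $\pi_b=\Pr[b\in\psi(u,v)]$. A union bound gives
$$1\le t^4\sum_b\pi_b^2\le t^4(2r+1)\max_b\pi_b .$$
Since $m^8<\log^*K$, some $b$ has $\pi_b\ge\eta$. This $b$ lies on a path of length at most $2r$ starting in the support of $\nu$, so $d_j(a,b)\le3r$. ∎

To find the right level, we pair the rows at random, as in the interior point algorithm of [BNSV15].

**Fact 5.4.** *Let $W\subseteq[n]^2$, and let $\sigma$ be a uniformly random permutation of $[n]$. Then $\#\{i:(i,\sigma(i))\in W\}$ has mean $|W|/n$ and variance at most $2n$.*

Indeed, each of the $n$ indicators has variance at most $1$, and any two have covariance at most $1/(n-1)$.

*Proof of Theorem 1.2, item 1.* Let $A$ be the set of queried centers and $J$ the set of queried levels. For each $\rho\in\{\rho_0,\dots,\rho_{L-1}\}$, we compute estimates $\hat P^\rho_{j,a}$ such that, with high probability, every queried pair $(j,a)$ satisfies
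$$P_{j,a}^{\rho}(x)-3\gamma\ \le\ \hat P_{j,a}^{\rho}\ \le\ P_{j,a}^{121\rho}(x)+2\gamma .\tag{3}$$
The average of these estimates over the $L$ radii then lies between $q_{j,a}(x)-3\gamma$ and $q_{j,a}(x)+1/L+2\gamma$, which proves accuracy.

Fix $\rho$ and make all rows active. Run the following for at most $16/\gamma^2+1$ rounds, indexed by $t$.

1. *Find a level.* For active rows $i,i'$, let $h(i,i')$ be the largest $j$ such that some queried pair $(j,a)$ has $d_j(x_i,a)\le\rho$ and $d_j(x_{i'},a)\le\rho$. Set $h(i,i')=-1$ if there is no such pair or either row is inactive. Draw a fresh permutation $\sigma$, and sort the values $h(i,\sigma(i))$ in decreasing order. Apply Theorem 2.1, on the domain $J\cup\{-1\}$, to the values with ranks in $(\gamma^2n/4,\gamma^2n/2]$. Call the result $j_t$. If $j_t=-1$, stop.

2. *Find a center.* Take $\psi$ from Lemma 5.3, with level $j_t$ and $r=3\rho$. Draw a fresh permutation $\sigma$. Let $\mathrm{vote}(b)=\#\{i:b\in\psi(x_i,x_{\sigma(i)})\}$, and let $\mathrm{near}(b)$ count the active rows within $d_{j_t}$-distance $60\rho$ of $b$. Select $b_t$ using Lemma 2.2 with the score
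$$f(x,b)=\tfrac12\max\big\{0,\ \min\{\mathrm{vote}(b),\ \mathrm{near}(b)-\gamma^2n/16\}\big\}.$$

3. *Summarize.* Let $U_t$ be the multiset of active rows within $d_{j_t}$-distance $60\rho$ of $b_t$. Release $|U_t|$ and $\sum_{u\in U_t}\mathrm{val}_{j_t+1}(u)/R$ with Laplace noise. Remove these rows.

*Privacy.* Fix the permutations and all earlier outputs. Changing one row affects at most two pairs $(i,\sigma(i))$. So the multiset passed to Theorem 2.1 changes in at most two elements, and group privacy applies. The score in Step 2 has sensitivity $1$ and is positive for at most $(2R+1)n$ candidates. Both quantities in Step 3 have sensitivity $1$. Privacy follows by composition.

*The level.* Let $\Phi(j)$ be the fraction of pairs in $[n]^2$ with $h\ge j$. We claim that with high probability,
$$\Phi(j_t+1)\le\gamma^2\qquad\text{and}\qquad\Phi(j_t)\ge\gamma^2/8 .\tag{4}$$
Our assumption on $n$ allows us to apply Theorem 2.1. When it succeeds, at least $\gamma^2n/4$ sampled values are at least $j_t$, and at most $\gamma^2n/2$ exceed $j_t$.

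Let $j^+$ be the largest integer with $\Phi(j^+)>\gamma^2$, and $j^-$ the smallest with $\Phi(j^-)<\gamma^2/8$. By Fact 5.4 and Chebyshev's inequality, with high probability more than $\gamma^2n/2$ sampled values are at least $j^+$, and fewer than $\gamma^2n/4$ are at least $j^-$. Thus $j^+\le j_t<j^-$, which gives (4).

*The center.* Suppose $j_t\ge0$. By (4), some row $i$ has at least $\gamma^2n/8$ partners $i'$ with $h(i,i')\ge j_t$. These partners are active. By (2), they are within $d_{j_t}$-distance $2\rho$ of $x_i$, which is within distance $\rho$ of some $a\in A$.

Apply Lemma 5.3 to the uniform distribution on the partners. It gives a point $b$ within distance $57\rho$ of $a$, and hence within $60\rho$ of every partner. Therefore
$$\mathrm{near}(b)\ge\gamma^2n/8\qquad\text{and}\qquad\mathbb E[\mathrm{vote}(b)]\ge\eta\gamma^4n/64 .$$
For large $C_\varepsilon$, our assumption on $n$ makes both $\eta^2n$ and $\eta n/\log(n/\delta)$ exceed any desired constant. So with high probability, Fact 5.4 gives $f(x,b)=\Omega(\eta n)$, and Lemma 2.2 returns a point of positive score.

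Each completed round thus removes more than $\gamma^2n/16$ rows, and the algorithm reaches a round with $j_t=-1$.

*The estimates.* For a queried pair $(j,a)$, let $t^*$ be the first round with $j_{t^*}<j$. Call a round $t<t^*$ *relevant* if $d_j(b_t,a)\le61\rho$. For each relevant round, estimate $\sum_{u\in U_t}\mathrm{val}_{j+1}(u)/R$ as follows.

- If $j_t=j$, use the released sum.
- If $j_t>j$, use the released size multiplied by $\mathrm{val}_{j+1}(b_t)/R$.

Let $\hat P^\rho_{j,a}$ be the total divided by $n$. By (2), using the label of $b_t$ costs at most $60\rho/R\le\gamma$ per row. With high probability, the total absolute Laplace noise is at most $\gamma n$.

Also by (2), every row removed in a relevant round is within $d_j$-distance $121\rho$ of $a$. This gives the upper bound in (3).

Conversely, every row within $d_j$-distance $\rho$ of $a$ is either removed in a relevant round or active at the start of round $t^*$. In that round, any two rows of the latter kind have $h\ge j$. By (4), there are at most $\gamma n$ of them. This gives the lower bound in (3). ∎

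### 5.2 A Lower Bound for Online Ball Queries

*Proof of Theorem 1.2, item 2.* Use the lift with $m=n$. On receiving the clique $S_{j-1}(g)$, ask the query $q_{j-1,a}$, where $a$ is the first vertex of the clique in a fixed order. By (L2), every row of $x(g)$ is within $d_{j-1}$-distance $1=\rho_0$ of $a$. Hence $q_{j-1,a}(x(g))=\bar c^j(g)/R$. An accurate $(1,\frac1{2n})$-private algorithm for $C_0n^2$ online ball queries would therefore contradict Theorem 4.3. ∎

## References

[BCD99] A. Brandstädt, V. Chepoi, F. Dragan. Distance approximating trees for chordal and dually chordal graphs. *J. Algorithms*, 1999.

[BGW26] M. Bun, M. Gaboardi, C. Wagaman. Separating oblivious and adaptive differential privacy under continual observation. arXiv:2603.11029.

[BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. *RANDOM*, 2013.

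[BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

[BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[BSU17] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. *SODA*, 2017. arXiv:1604.04618.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[CLNSS23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023. arXiv:2211.06387.

[CLNSS24] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. *COLT*, 2024. arXiv:2403.00028.

[CO21] F. Canavoi, M. Otto. Cayley structures and common knowledge. arXiv:1909.11521, revised 2021.

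[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[FG65] D. Fulkerson, O. Gross. Incidence matrices and interval graphs. *Pacific J. Math.*, 1965.

[GRE84] J. Gilbert, D. Rose, A. Edenbrandt. A separator theorem for chordal graphs. *SIAM J. Algebraic Discrete Methods*, 1984.

[HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[Mau03] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.

[NTU26] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.

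[Ott12] M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM*, 2012.

[Tar03] G. Tardos. Optimal probabilistic fingerprint codes. *STOC*, 2003.

## Appendix A. The Fingerprinting Lemma

The proof uses the derivative identity behind the fingerprinting lemmas of [DSSUV15, BSU17]. The weight $\omega_T$ cancels the likelihood of the rows already traced.

*Proof of Lemma 4.4.* If $c_i\ne0$ for some $i\in T$, then $D_T(c)=0$. So fix a column $c$ that vanishes on $T$, and define
$$\Lambda_c(p)=\prod_{i\notin T}\max\{0,\,1-|c_i-p|\}.$$
This is the probability, given $p$, of drawing the entries of $c$ outside $T$. It is continuous and piecewise polynomial in $p$. For noninteger $p$, the product rule gives
$$\Lambda_c'(p)=\Lambda_c(p)\sum_{i\notin T}\frac{c_i-p}{\kappa(p)^2}.$$
The entries in $T$ all vanish with probability $(1-p)^{|T|}$, which cancels the denominator of $\omega_T$. Therefore
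$$\Pr[c]\cdot D_T(c)=\frac1{\pi R}\int_0^{3R/4}\Lambda_c'(p)\,dp=\frac{\Lambda_c(3R/4)-\Lambda_c(0)}{\pi R}.$$
If $c\ne0$, then $\Lambda_c(0)=0$, so $D_T(c)\ge0$.

Summing over the columns that vanish on $T$ and have $\bar c\ge0.6R$ gives
$$\mathbb E[D_T^+(c)]=\frac1{\pi R}\Pr[\,\overline{c'}\ge0.6R\,].$$
Here $c'$ vanishes on $T$, and its other entries are independent roundings of $3R/4$, each with mean $3R/4$. Since $|T|<t$ and $t$ is fixed, this probability tends to $1$ as $m\to\infty$. In particular, it is at least $1/2$ for large $m$. ∎
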